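# Löwner's Operator of a Hyperbolic Polynomial Is a Compressed Matrix Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Euclidean Jordan algebra, Löwner's operator is obtained by applying a matrix function to a symmetric linear pencil and evaluating the result on a fixed vector. We prove that, up to a fixed linear map, the same holds for every hyperbolic polynomial, with no assumption on its singularities. More generally, a real homogeneous rational function of degree $-1$ is a matrix coefficient of the inverse of a definite symmetric pencil if and only if its denominator is hyperbolic and it obeys the resolvent bound. Differentiability and semismoothness results for symmetric matrices therefore carry over to hyperbolic polynomials. We also deduce that every strongly hyperbolic first-order system with constant real coefficients is a compression of a symmetric one. The construction gives no bound on the size of the pencil and does not represent the hyperbolic cone.

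## 1 Introduction

This paper concerns functions built from the eigenvalues of a hyperbolic polynomial; see [1] for background. Let $\mathbb V$ be a finite-dimensional real inner product space. A real homogeneous polynomial $p$ of degree $d\ge1$ on $\mathbb V$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $t\mapsto p(x-te)$ has only real zeros for each $x\in\mathbb V$. These zeros $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ are the *eigenvalues* of $x$, and $\mathcal K:=\{x:\lambda_d(x)\ge0\}$ is the *hyperbolic cone*.

Let $\mu_1>\dots>\mu_{\bar d}$ be the distinct eigenvalues of $x$, and put $J_i(x):=\{j:\lambda_j(x)=\mu_i\}$. The function $y\mapsto\sum_{j\in J_i(x)}\lambda_j(y)$ is differentiable at $x$ (Lemma 3). Denote its gradient by $b_i(x)$. For $\phi:\mathbb R\to\mathbb R$, define *Löwner's operator* by

$$\phi_{\mathbb V}(x):=\sum_{i=1}^{\bar d}\phi(\mu_i)\,b_i(x).\tag{1}$$

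If $\phi=\Phi'$, this is the gradient of the spectral function $\sum_j\Phi(\lambda_j(x))$.

For example, let $p$ be the determinant of a Euclidean Jordan algebra with unit $e$ and the trace inner product. Then the $b_i(x)$ are the spectral idempotents of $x$, and (1) is the operator studied by Sun and Sun [25]. On the space $\mathbb S^N$ of real symmetric matrices it is the usual matrix function $\phi(X)$. The semismoothness theorems for Löwner's operator in [25] rest on the identity [25, (38)]

$$\phi_{\mathbb V}(x)=\phi(\mathcal L(x))\,e,\tag{2}$$

where $\mathcal L(x)$ is Jordan multiplication by $x$. Since $\mathcal L(x)$ is symmetric and linear in $x$, (2) reduces questions about $\phi_{\mathbb V}$ to questions about matrices. A general hyperbolic polynomial comes with no multiplication. Nevertheless, the identity survives.

**Theorem 1** *Let $p$ be hyperbolic with respect to $e$. There exist an integer $N$, a linear map $L:\mathbb V\to\mathbb S^N$ with $L(e)=I$, a vector $w\in\mathbb R^N$ and a linear map $U:\mathbb R^N\to\mathbb V$ such that*

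$$\phi_{\mathbb V}(x)=U\,\phi(L(x))\,w\qquad\text{for all }x\in\mathbb V\text{ and all }\phi:\mathbb R\to\mathbb R.\tag{3}$$

Theorem 1 comes from a description of all matrix coefficients of $L(x)^{-1}$. By a *pencil* we mean a square matrix of linear forms.

**Theorem 2** *Let $\rho=g/h\neq0$ be a real rational function on $\mathbb V$, in lowest terms and homogeneous of degree $-1$. The following are equivalent.*

(i) *$h$ is hyperbolic with respect to $e$ and $\sup_{x\in\mathbb V}|\rho(x+\mathrm ie)|<\infty$.*

(ii) *$\rho(x)=u^TL(x)^{-1}w$ for a real symmetric pencil $L$ with $L(e)=I$ and constant real vectors $u,w$.*

If a power of $p$ equals $\det L$ for such a pencil, Theorem 1 follows from Jacobi's formula. This covers $\dim\mathbb V\le3$ by the Helton–Vinnikov theorem [12, 19], but Brändén [3] showed that such a power need not exist. For $p$ without real singularities, Kummer [15] proved that $p$ divides a definite determinant, and Kummer and Netzer [16] recently reported a proof that $\mathcal K$ is spectrahedral. For general $p$, a nonspectrahedral cone is constructed in [20].

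Neither divisibility nor a representation of $\mathcal K$ gives (3) directly. The pencil has extra eigenvalues, and (3) requires their contributions to vanish identically, with $U$ and $w$ constant. To our knowledge, Theorem 1 is new even in the absence of real singularities. Symmetric realizations without definiteness are available in great generality [11], but they do not permit arbitrary functions $\phi$.

Our proof draws on several earlier ideas. Hermitian positivity is used to construct pencils in [9] and, through Quillen's theorem, in [16]. Blow-ups are used to regularize eigenvalues in [17]. The induction in Proposition 12 is a version in several variables of Rellich's argument [22]. That proposition, which turns a growth estimate into an exact identity, is the main new step.

Section 2 collects the tools and Section 3 proves Theorem 2. Section 4 derives Theorem 1 and its consequences, and Section 5 lists some open questions.

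## 2 Building Blocks

### 2.1 Eigenvalues

**Lemma 3** *The vectors $b_i(x)$ exist and are bounded uniformly in $x$. For every $t\in\mathbb C$ that is not an eigenvalue of $x$,*

$$\frac{\nabla p(x-te)}{p(x-te)}=\sum_{i=1}^{\bar d}\frac{b_i(x)}{\mu_i-t}.\tag{4}$$

**Proof.** The sums $\lambda_1+\dots+\lambda_k$ are sublinear [1, Corollary 3.3], so each $\lambda_j$ is globally Lipschitz. Put $s_i(y):=\sum_{j\in J_i(x)}(\lambda_j(y)-\mu_i)$. Factoring $p$ gives

$$\frac{p(y-te)}{p(x-te)}=1+\sum_i\frac{s_i(y)}{\mu_i-t}+O(\|y-x\|^2).$$

Take $\bar d$ distinct values of $t$ and invert the resulting Cauchy matrix. This shows that each $s_i$ is differentiable at $x$. The bound and (4) follow. $\square$

Consider a Weierstrass polynomial $H(y,\tau)=\tau^\kappa+\sum_{j=1}^\kappa a_j(y)\tau^{\kappa-j}$, with $a_j$ real analytic and $a_j(0)=0$. We call it *real-rooted* if its roots in $\tau$ are real for all small real $y$.

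**Lemma 4** *If $H$ is real-rooted, it vanishes to order exactly $\kappa$ at the origin.*

**Proof.** The sum $a_1^2-2a_2$ of the squared roots is analytic, nonnegative and zero at $0$. It is therefore $O(\|y\|^2)$. Hence the roots are $O(\|y\|)$ and $a_j=O(\|y\|^j)$. $\square$

### 2.2 Resolution and Hermitian Positivity

We use standard facts on blow-ups and coherent sheaves [10], together with two theorems.

**Theorem 5** ([14]; see also [2]) *Let $X_0$ be a reduced hypersurface in $P_0=\mathbb P^n$, defined over $\mathbb R$. There are blow-ups $P_{l+1}\to P_l$, $0\le l<\nu$, with smooth centers $C_l\subset X_l$ defined over $\mathbb R$, such that the multiplicity of $X_l$ is locally constant along $C_l$ and $X_\nu$ is smooth. Here $X_{l+1}$ is the strict transform of $X_l$.*

**Theorem 6** ([21, 4]) *Let $F(\zeta,\zeta')$ be a form of bidegree $(k,k)$ with $F(\zeta,\bar\zeta)>0$ for all complex $\zeta\ne0$. For large $j$, the coefficient matrix of $(\zeta^T\zeta')^jF(\zeta,\zeta')$ in the monomial basis is Hermitian positive definite.*

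### 2.3 Natural Pencils

Let $\mathbb M_N$ be the space of complex $N\times N$ matrices. A complex linear map $\Lambda$ from $\mathbb M_N$ to another such space is *Hermitian* if $\Lambda(X^*)=\Lambda(X)^*$. We call it *natural* if, in addition, $\Lambda(I)=I$ and

$$\Lambda(QXQ^{-1})=\Psi(Q)\Lambda(X)\Psi(Q)^{-1}\tag{5}$$

for some unitary representation $\Psi$ of $\mathrm U(N)$ and all $Q\in \mathrm U(N)$. The representation extends rationally to $\mathrm{GL}_N$. Thus (5) holds for matrices over any commutative $\mathbb C$-algebra, with $Q$ invertible. Direct sums and compositions of natural pencils are natural.

**Lemma 7** *Let $\Lambda$ be natural on $\mathbb M_N$ and let $N'>N$. There is a natural $\Lambda'$ on $\mathbb M_{N'}$ such that, in a fixed orthonormal basis, $\Lambda(X)$ is a direct summand of $\Lambda'(X\oplus X')$ for all $X$ and $X'$.*

**Proof.** Splitting $\Psi$ by central characters, we may assume that it has only one. After multiplication by a power of the determinant, $\Psi$ becomes a subrepresentation $W$ of some $(\mathbb C^N)^{\otimes k}\otimes\mathbb C^m$. Extend $\Lambda(X)$ by zero on $W^\perp$.

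Let $X^{(i)}$ denote $X$ acting on the $i$th tensor factor. By Schur–Weyl duality for $k+1$ factors [8], $\Lambda(X)$ is a sum of terms $\sigma X^{(i)}\otimes C$ and $\operatorname{tr}(X)\,\sigma\otimes C$. Here $\sigma$ permutes the factors and $C\in\mathbb M_m$.

Append $N$ more factors, and let $\Pi$ be their antisymmetrizer. It has rank one and is a linear combination of permutations. Moreover, $\operatorname{tr}(X)\Pi=\Pi\sum_{i>k}X^{(i)}$. Hence

$$\Lambda(X)\otimes\Pi=\sum_{\sigma,i}\sigma X^{(i)}\otimes C_{\sigma,i}\qquad\text{on }(\mathbb C^N)^{\otimes(k+N)}\otimes\mathbb C^m.$$

The right side makes sense for $Y\in\mathbb M_{N'}$ and defines a linear map $\Lambda_1$ satisfying (5). Replace it by $\frac12(\Lambda_1(Y)+\Lambda_1(Y^*)^*)$, which is Hermitian and of the same form. Then $\Lambda_1(X\oplus X')$ acts as $\Lambda(X)$ on $W_1:=W\otimes\operatorname{range}\Pi$.

The operator $\Theta(Y):=(k+N)^{-1}\sum_iY^{(i)}$ commutes with $I-\Lambda_1(I)$, and the latter vanishes on $W_1$. Thus

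$$\Lambda'(Y):=\Lambda_1(Y)+\Theta(Y)(I-\Lambda_1(I))$$

is natural and has the same action on $W_1$. Since $\Lambda'$ is Hermitian, $W_1^\perp$ is invariant under $\Lambda'(X\oplus X')$ as well. $\square$

**Lemma 8** *Let $N\ge2$ and let $k\ge2$ be even. There are a natural pencil $\Lambda_{N,k}$ on $\mathbb M_N$ and a form $q$ of degree $k$ dividing $\det\Lambda_{N,k}$ with the following property. For every form $f$ of degree $k$, each entry of*

$$\frac{f(X)}{q(X)}\,X^{-1}$$

*is a linear combination of entries of $\Lambda_{N,k}(X)^{-1}$ with constant coefficients.*

**Proof.** Write $X=tI-y$ with $\operatorname{tr}y=0$. Take coordinates $y_1,y_2,\dots$ in an orthonormal basis of traceless Hermitian matrices, and put $|y|^2:=\sum y_i^2$.

Call $(\Lambda,\eta)$ a *pair* if $\Lambda$ is Hermitian, $\eta$ is a column of rational functions, and $\Lambda(X)\eta(X)$ is constant. If $\eta=J\eta'$ with $J$ constant, then $(J^*\Lambda J,\eta')$ is again a pair.

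*Step 1: the denominator.* For $c>0$ define

$$q_{-1}=0,\qquad q_0=1,\qquad q_{j+1}=tq_j-c^2|y|^2q_{j-1},$$

and set $q:=(-1)^{k/2}c^{-k}q_k$. This form is unitarily invariant, and its coefficients tend to those of $|y|^k$ as $c\to\infty$.

Regard $y$ as a coordinate vector. On the direct sum of the tensor powers of orders $0,\dots,k-1$, let $a(y)\xi:=y\otimes\xi$, with $a(y)=0$ on the last summand. The recurrence gives

$$\big(t-c\,a(y)-c\,a(y)^T\big)\sum_{j=0}^{k-1}q_{k-1-j}\,(cy)^{\otimes j}=q_k\cdot1 .$$

Since $q_j$ is monic in $t$, the entries of the sum span all forms of degree $k-1$. Let $\psi$ list the monomials of that degree. We obtain a pair $(\Lambda_0,\psi/q)$ with $\Lambda_0(I)\succ0$.

*Step 2: coupling to $X^{-1}$.* Let $\varphi$ list the monomials of degree $k$, beginning with the list $\varphi_0$ of those free of $t$. There is a positive diagonal matrix $H_0$ with $\varphi_0^TH_0\varphi_0=|y|^{2k}$. Choose real symmetric matrices $H$, depending on $c$, such that $\varphi^TH\varphi=q^2$ and $H\to H_0\oplus0$ as $c\to\infty$.

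Write $q=\chi^T\varphi$. Then $\varphi^T(q\chi-H\varphi)=0$. The polynomial relations among the entries of $\varphi$ are generated by those with linear coefficients. Hence there is a real matrix $\beta$ of linear forms with

$$q\chi-H\varphi=\beta\psi,\qquad\beta^T\varphi=0.$$

For each standard basis vector $u$ of $\mathbb C^N$, it follows that

$$\begin{bmatrix}H\otimes X&\beta\otimes u\\ \beta^T\otimes u^T&0\end{bmatrix}\begin{bmatrix}(\varphi/q)\otimes X^{-1}u\\ \psi/q\end{bmatrix}=\begin{bmatrix}\chi\otimes u\\0\end{bmatrix}.\tag{6}$$

Put $\eta:=(\varphi_0/q)\otimes X^{-1}u$. Repeated use of $tX^{-1}u=u+yX^{-1}u$ gives

$$(\varphi/q)\otimes X^{-1}u=J_1\eta+J_2\psi/q,$$

where $J_1$ is independent of $c$ and $u$, and its top block is the identity. So (6) yields a pair with column $(\eta,\psi/q)$. At $X=I$, the upper left block of its pencil is $J_1^*(H\otimes I)J_1$, which tends to $H_0\otimes I$.

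Fix $c$ so large that this block is positive definite. Adding a large multiple of $0\oplus\Lambda_0$ gives a pair that is positive definite at $I$.

*Step 3: averaging.* Take the direct sum of these pairs over $u$. The entries of its column span

$$\mathcal V:=\operatorname{span}\{\psi_i/q,\ f\,(X^{-1})_{ab}/q:\ \deg f=k\}.$$

This space is invariant under unitary conjugation of $X$. Pass to a basis $\eta_*$ of $\mathcal V$ such that $\eta_*(QXQ^{-1})=\Psi(Q)\eta_*(X)$ with $\Psi$ unitary. We obtain a pair $(\Lambda,\eta_*)$ with $\Lambda(I)\succ0$.

Each pencil $\Psi(Q)\Lambda(Q^{-1}XQ)\Psi(Q)^*$ also forms a pair with $\eta_*$. So does their Haar average $\bar\Lambda$, which satisfies (5). Set

$$\Lambda_{N,k}:=\bar\Lambda(I)^{-1/2}\,\bar\Lambda\,\bar\Lambda(I)^{-1/2}.$$

It is natural, and the span of the entries of its inverse contains $\mathcal V$. Finally, $y_1^{k-1}/q\in\mathcal V$ is in lowest terms, so $q$ divides $\det\Lambda_{N,k}$. $\square$

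Fix a **countable** family $\mathcal F$ of natural pencils that contains the identity maps and all $\Lambda_{N,k}$. We take it to be closed under direct sums, compositions, and one choice of extension in Lemma 7 for each $\Lambda$ and $N'$.

### 2.4 Matrices over Local Rings

Let $(R,\mathfrak m)$ be a complete Noetherian local $\mathbb C$-algebra with residue field $\mathbb C$. Let $S$ be a square matrix over $R$ whose determinant is a nonzerodivisor. Write $\mathcal E(S)$ for the $R$-module generated by $1$ and the entries of $S^{-1}$ in the total quotient ring.

This module is unchanged when $S$ is multiplied on either side by a matrix invertible over $R$. For the empty matrix it equals $R$. For nonempty $S$ the generator $1$ is redundant, so $\mathcal E(\varepsilon S)=\varepsilon^{-1}\mathcal E(S)$ for every nonzerodivisor $\varepsilon$.

Call $M$ *regular* if $\det\Lambda(M)$ is a nonzerodivisor for every $\Lambda\in\mathcal F$ of the appropriate size. In that case put

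$$\mathcal E^+(M):=\bigcup_{\Lambda\in\mathcal F}\mathcal E(\Lambda(M)),$$

with $\mathcal E^+(M):=R$ when $M$ is empty. The union is directed. By (5) and Lemma 7, if a nonempty regular $M$ is similar to $\varepsilon(M'\oplus M'')$, then

$$M'\text{ is regular}\quad\text{and}\quad\mathcal E^+(M')\subset\varepsilon\,\mathcal E^+(M).\tag{7}$$

A sequence $(A_i)$ in $\mathrm{GL}_N(R)$ is *generic* if each nonzero polynomial on $\mathbb M_N$ vanishes at $A_i \bmod\mathfrak m$ for only finitely many $i$.

**Lemma 9** *Let $S=Q_1(I\oplus S')Q_2$, where $Q_1,Q_2$ are invertible over $R$ and $S'\equiv0\pmod{\mathfrak m}$. Let $(A_i)$ be generic. For all but finitely many $i$, the matrix $A_iS$ is similar to $G_i\oplus A_i'S'$, where $G_i$ is invertible and $(A_i')$ is generic.*

**Proof.** The matrix $A_iS$ is similar to $A(I\oplus S')$ with $A:=Q_2A_iQ_1$. For all but finitely many $i$, the block $A_{11}$ is invertible. The equation

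$$Z=(A_{21}+A_{22}S'Z-ZA_{12}S'Z)A_{11}^{-1}$$

then has a solution, by $\mathfrak m$-adic iteration. The change of basis $\left[\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right]$ makes $A(I\oplus S')$ block upper triangular. Its diagonal blocks are $G_i:=A_{11}+A_{12}S'Z$ and $A_i'S'$, where $A_i':=A_{22}-ZA_{12}$.

The first block is invertible and the second vanishes modulo $\mathfrak m$. The Sylvester equation that removes the upper right block is therefore also solvable by iteration. Modulo $\mathfrak m$, $A_i'$ is the Schur complement of $A_{11}$ in $A$. Taking Schur complements is a dominant rational map, so $(A_i')$ is generic. $\square$

A *valuation of $R$* will mean a local homomorphism into a valuation ring that annihilates no nonzerodivisor. One always exists, since the quotient of $R$ by a minimal prime is dominated by a valuation ring. We denote the induced value function by $v$. For a matrix or a finitely generated module of fractions, $v$ denotes the least value of its entries or generators.

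## 3 Rational Functions and Definite Pencils

In Sections 3.1 and 3.2, $\rho=g/h$ satisfies condition (i) of Theorem 2. Choose coordinates $z=(z_0,\dots,z_n)$ with $e=(1,0,\dots,0)$. The case $n=0$ is trivial, so let $n\ge1$.

Homogeneity gives $|\rho(z+\zeta e)|\le C/|\operatorname{Im}\zeta|$ for real $z$. Therefore

$$\text{the poles of }\zeta\mapsto\rho(z+\zeta e)\text{ are simple, with residues of modulus at most }C.\tag{8}$$

Since $g$ and $h$ remain coprime on a generic such line, $h$ is squarefree.

### 3.1 Resolving the Poles

Apply Theorem 5 to $X_0=\{h=0\}$. Append the blow-up with center $C_\nu:=X_\nu$. It is an isomorphism, its exceptional divisor is $X_\nu$, and $X_{\nu+1}$ is empty. Put $P:=P_{\nu+1}$, and let $\pi:P\to\mathbb P^n$ be the composite map.

Define $D_0:=0$. Let $D_{l+1}$ be the pullback of $D_l$ plus the new exceptional divisor. Let $D$ be the smallest divisor with $D\ge D_{\nu+1}$ such that $\rho$ is a section of $\pi^*\mathcal O(-1)\otimes\mathcal O(D)$. It is defined over $\mathbb R$ and lies over $X_0$. We regard $D$ as a complex scheme, possibly nonreduced. On a product of two copies of $D$ or $P$, primes refer to the second factor.

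**Lemma 10** *For each complex point $\omega\in D$, the equations*

$$\sum_{i=0}^nz_iK_i=0,\qquad\sum_{i=0}^nz_i'K_i=0\tag{9}$$

*have a solution with $K_0=1$ in the local ring of $D\times D$ at $(\omega,\bar\omega)$.*

**Proof.** Since $h(e)\ne0$, the vector $(z_1,\dots,z_n)$ is nonzero at $\omega$. If it is linearly independent of its conjugate, Cramer's rule solves (9). Otherwise hyperbolicity implies that $\pi(\omega)$ is real.

In the latter case, reorder the last $n$ coordinates and work in a chart $z=(t,x,1)$. Write $\Delta f:=f-f'$. Let $(\Delta x)$ be the ideal generated by the $\Delta x_i$ in the analytic local ring of $P\times P$ at $(\omega,\bar\omega)$. It suffices to prove

$$\Delta t\in(\Delta x)+\mathcal I_D+\mathcal I_D',\tag{10}$$

where $\mathcal I_D$ is the ideal of $D$. Indeed, faithful flatness then gives algebraic $K_i$ with $\Delta t+\sum_{i=1}^{n-1}K_i\Delta x_i=0$ on $D\times D$. We take $K_n:=-t-\sum_{i=1}^{n-1}K_ix_i$.

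Let $\omega_l$ be the image of $\omega$ in $P_l$. Consider the statement that $\omega_l$ is a real point of $X_l$ with centered real analytic coordinates $(y,\tau)$ such that:

(a) $x=x(y)$ and $t=c(y)+\vartheta(y)\tau$, where $\vartheta$ is a local equation of $D_l$;

(b) $X_l$ is defined by a real-rooted Weierstrass polynomial $H(y,\tau)$, and $\vartheta H\rho$ is analytic;

(c) $\Delta c$, $\Delta\vartheta$ and all $\vartheta\Delta y_i$ belong to $(\Delta x)$.

This holds for $l=0$ with $\vartheta=1$. We show that it implies either (10) or the same statement for $l+1$. Since $X_{\nu+1}$ is empty, this will prove the lemma. Nothing changes if $\omega_l\notin C_l$, so assume $\omega_l\in C_l$.

Properties (a)–(c) survive a change of the coordinates $y$ and a shift $\tau\mapsto\tau+a(y)$ with $a(0)=0$. Let $\mathcal J$ be the ideal of $C_l$, and let $\kappa$ be the degree of $H$. By Lemma 4 and the constancy of the multiplicity, $H\in\mathcal J^\kappa$. Thus $\partial_\tau^{\kappa-1}H\in\mathcal J$. After a shift and a change of $y$, we may assume

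$$\mathcal J=(\tau,\xi),\qquad\xi=(y_1,\dots,y_m),\quad m\ge0.$$

The roots $\tau_j$ of $H$ are then $O(\|\xi\|)$.

By Weierstrass division, $\vartheta\rho$ equals $Z/H$ plus an analytic function, where $\deg_\tau Z<\kappa$. For real $y$ with $\vartheta(y)\neq0$, the residues of $\vartheta\rho$ in $\tau$ are residues of $\rho$ in $t$. By (8),

$$Z=\sum_j\theta_j\prod_{i\ne j}(\tau-\tau_i),\qquad|\theta_j|\le C.$$

The coefficient of $\tau^{\kappa-1-j}$ in $Z$ is therefore $O(\|\xi\|^j)$, and so $Z\in\mathcal J^{\kappa-1}$.

Let $\varepsilon$ generate the pullback of $\mathcal J$ at $\omega_{l+1}$. Then $\tilde H:=H/\varepsilon^\kappa$ defines $X_{l+1}$, the function $\varepsilon\vartheta$ defines $D_{l+1}$, and

$$\varepsilon\vartheta\tilde H\rho\ \text{ is analytic at }\omega_{l+1}.\tag{11}$$

*Case 1: $\omega_{l+1}\notin X_{l+1}$.* The remaining blow-ups are isomorphisms over $\omega_{l+1}$, and $\tilde H$ is a unit. By (11), $\varepsilon\vartheta$ defines $D$ at $\omega$. Hence $\vartheta\tau\in\mathcal I_D$, and by conjugation $\vartheta'\tau'\in\mathcal I_D'$. Since $\Delta t=\Delta c+\vartheta\tau-\vartheta'\tau'$, we obtain (10).

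Otherwise $\omega_{l+1}\in X_{l+1}$. Since $H$ is monic in $\tau$, the point $\omega_{l+1}$ is not the direction $\xi=0$. We may therefore take $\varepsilon=\xi_1$ and put $\eta_j:=\xi_j/\varepsilon$.

*Case 2: some $\eta_j(\omega_{l+1})$ is not real.* Then $\Delta\eta_j$ is a unit, and

$$\vartheta\varepsilon\,\Delta\eta_j=\vartheta\Delta\xi_j-\eta_j'\,\vartheta\Delta\varepsilon\in(\Delta x).\tag{12}$$

So $\vartheta\varepsilon\in(\Delta x)$, and (c) gives $\vartheta'\varepsilon'\in(\Delta x)$. Since $\varepsilon$ divides $\tau$, (10) follows.

*Case 3: all $\eta_j(\omega_{l+1})$ are real.* Put $\sigma:=\tau/\varepsilon$. The polynomial $\tilde H$ is monic in $\sigma$. It has real roots for real values of $\varepsilon\ne0$, $\eta$ and $y_{m+1},\dots,y_{n-1}$, and by continuity also for $\varepsilon=0$. Thus $\sigma_0:=\sigma(\omega_{l+1})$ is real, and so is $\omega_{l+1}$.

Take $\varepsilon$, the centered $\eta_2,\dots,\eta_m$, and $y_{m+1},\dots,y_{n-1}$ as the new $y$. Take $\sigma-\sigma_0$ as the new $\tau$, and replace $\vartheta$ and $c$ by $\varepsilon\vartheta$ and $c+\sigma_0\varepsilon\vartheta$. Then (a) holds. Property (b) follows from (11) and Weierstrass preparation. Property (c) follows from the identity (12) and from $\Delta(\varepsilon\vartheta)=\vartheta\Delta\varepsilon+\varepsilon'\Delta\vartheta$. $\square$

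### 3.2 A Comparison of Growth

We now realize $\rho$ by pencils that need not be definite, and compare their inverses with the inverse of one definite pencil.

**Proposition 11** *There exist a Hermitian pencil $T(z)$ with $T(e)=I$ and real symmetric pencils $\Gamma_1(z),\dots,\Gamma_m(z)$ with nonzero determinants such that:*

(i) *$\rho$ is an entry of every $\Gamma_\alpha^{-1}$;*

(ii) *for each valuation $v$ of the field $\mathbb C(z)$ that is trivial on $\mathbb C$, there is an $\alpha$ with $v(\Gamma_\alpha^{-1})\ge v(T^{-1})$.*

**Proof.** *Construction of $T$.* Embed $P$ over $\mathbb R$ in a projective space with coordinates $\zeta$. Let $\mathcal A$ be the hyperplane bundle, and put $W_k:=H^0(D,\mathcal A^k)$.

The solutions of (9) form a coherent sheaf on $D\times D$. By Serre's theorems, for all large $k$ its twist by $\mathcal A^k\boxtimes\mathcal A^k$ is globally generated, and the forms of degree $k$ in $\zeta$ map onto $W_k$. By Lemma 10, there are finitely many solutions $K^{(j)}\in(W_k\otimes W_k)^{n+1}$ of (9) such that, at each $(\omega,\bar\omega)$, some $K_0^{(j)}$ is nonzero.

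The involution $(f_1\otimes f_2)^*:=\bar f_2\otimes\bar f_1$ interchanges the two equations (9). Hence

$$K:=\sum_j\big(K_0^{(j)*}K^{(j)}+K_0^{(j)}K^{(j)*}\big)$$

solves (9) and satisfies $K^*=K$. Lift $K_0^{(j)}$ to forms $F_j$. Let $f_1,f_2,\dots$ be a real basis of the forms of degree $2k$ in the ideal of $D$. For large $k$ they have no common zero outside $D$. Then $2\sum F_j^*F_j+\sum f_i\otimes f_i$ lifts $K_0$ and satisfies the hypothesis of Theorem 6.

Multiply $K$ by a large power of $\zeta^T\zeta'$. Expand the result in a real basis $s=(s_a)$ of the corresponding space $W_{k'}$:

$$K_i=\sum_{a,b}(T_i)_{ab}\,s_b\otimes s_a.$$

The $T_i$ are Hermitian, and $T_0\succ0$ because restriction of forms to $D$ is surjective. With $T(z):=\sum z_iT_i$, the first equation in (9) reads

$$T(z)\,s=0\quad\text{on the scheme }D.\tag{13}$$

The $s_a$ have no common zero on $D$. After a change of basis we may assume $T(e)=I$.

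*Construction of $\Gamma_\alpha$.* Treat the effective divisor $D-D_{\nu+1}$ as the center $C_{\nu+1}$ of one more blow-up, again an isomorphism. Then $P$ is covered by finitely many affine charts $\alpha$ obtained as follows.

Choose a coordinate $\ell$ among the $z_i$, and put $R_0:=\mathbb R[z/\ell]$. Given $R_l$, let $\mathcal J_l\subset R_l$ be the ideal of $C_l$. Choose $\varepsilon_l$ from a fixed finite set of nonzero generators of $\mathcal J_l$, and put $R_{l+1}:=R_l[\mathcal J_l/\varepsilon_l]$. The chart has ring $R_\alpha:=R_{\nu+2}$. With $G:=\ell\varepsilon_0\cdots\varepsilon_{\nu+1}$, the function $G/\ell$ defines $D$ on this chart, and $G\rho\in R_\alpha$.

Start with

$$B=\begin{bmatrix}1&-G\rho\\0&1\end{bmatrix}.$$

Its inverse has entries in $R_\alpha$, and one of them is $G\rho$. We descend through the rings $R_l$ by Higman's linearization [13]. To remove a summand $ab$ from the $(i,j)$ entry of $B$, replace $B$ by

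$$\begin{bmatrix}B-ab\,u_iu_j^T&a\,u_i\\-b\,u_j^T&1\end{bmatrix},$$

where $u_i,u_j$ are standard basis vectors. The Schur complement is $B$. So the new inverse contains $B^{-1}$ as a block. For $a,b\in R_\alpha$, its entries are $R_\alpha$-linear combinations of $1$ and the entries of $B^{-1}$.

Suppose that $B$ has entries in $R_{l+1}$. Finitely many such replacements put all its entries in $\mathcal J_l/\varepsilon_l$, an $R_l$-module containing $1$. Multiplication by $\varepsilon_l$ then gives a matrix over $R_l$ and divides the inverse by $\varepsilon_l$. On reaching $R_0$, make the entries affine in $z/\ell$ in the same way, and multiply by $\ell$.

The result is a real pencil $B$ such that $\rho$ is an entry of $B^{-1}$ and $GB^{-1}$ has entries in $R_\alpha$. Put $\Gamma_\alpha:=\left[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right]$. This proves (i).

*Comparison.* Given $v$, choose $\ell,\varepsilon_0,\varepsilon_1,\dots$ successively of least value. Then $R_\alpha$ lies in the valuation ring, so $v(\Gamma_\alpha^{-1})\ge-v(G)$.

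Let $\mathcal O$ be the local ring of $P$ at the center of $v$. There is a column $\tilde s$ over $\mathcal O$, with a unit entry, such that the entries of $T\tilde s$ lie in $G\mathcal O$. If the center lies on $D$, this follows from (13). Otherwise $G/\ell$ is a unit, and any standard basis vector will do. Therefore $0=v(\tilde s)\ge v(T^{-1})+v(G)$, which proves (ii). $\square$

### 3.3 From Growth to an Identity

**Proposition 12** *Let $R$ be as in Section 2.4. Let $S_0,\dots,S_m$, $m\ge1$, be square matrices over $\mathfrak m$, possibly empty, whose determinants are nonzerodivisors. Put $\Gamma:=S_1\oplus\dots\oplus S_m$. For generic sequences $(A_i)$ and $(B_i)$, define*

$$M_i:=A_iS_0\ \oplus\ (A_iS_0\otimes I+I\otimes B_i\Gamma),\qquad M^{(k)}:=M_1\oplus\dots\oplus M_k.\tag{14}$$

*Let $\rho$ belong to the total quotient ring of $R$. Assume that:*

(a) *every $M^{(k)}$ is regular;*

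(b) *$\rho\in\mathcal E(S_\alpha)$ for every $\alpha\ge1$;*

(c) *for each valuation of $R$, there is an $\alpha\ge1$ with $v(\mathcal E(S_\alpha))\ge v(\mathcal E(S_0))$.*

*Then $\rho\in\mathcal E^+(M^{(k)})$ for some $k$.*

**Proof.** We use induction on the sum of the sizes of $S_0,\dots,S_m$, for all rings $R$ at once.

If some $S_\alpha$ with $\alpha\ge1$ is empty, then $\rho\in R$ by (b), and we are done. Otherwise $v(\mathcal E(S_\alpha))<0$ for all $\alpha\ge1$ and all valuations, because the entries of $S_\alpha$ lie in $\mathfrak m$. By (c), $S_0$ is nonempty too. Let $\mathfrak a$ be the ideal generated by the entries of $S_0,\dots,S_m$. By (14), the entries of each $M_i$ also generate $\mathfrak a$.

*Passing to the blow-up.* Let $R'$ be the completed local ring at a closed point of the blow-up of $\mathfrak a$. Its residue field is $\mathbb C$. The map $R\to R'$ is local. It preserves nonzerodivisors, because the charts $R[\mathfrak a/a]$ are subrings of localizations of $R$, and localization and completion are flat. Moreover, $\mathfrak aR'=\varepsilon R'$ for a nonzerodivisor $\varepsilon$.

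Row and column operations over $R'$ reduce each $S_\alpha/\varepsilon$, $0\le\alpha\le m$, to $I\oplus S_\alpha'$, where $S_\alpha'$ has entries in the maximal ideal. Some entry of some $S_\alpha/\varepsilon$ is a unit, so the total size decreases. We have

$$\mathcal E(S_\alpha')=\varepsilon R'\mathcal E(S_\alpha).$$

Consequently, (b) and (c) hold over $R'$ for the $S_\alpha'$ and $\varepsilon\rho$.

Apply Lemma 9 to $S_0/\varepsilon$ and $\Gamma/\varepsilon$, and discard finitely many indices. Up to similarity, $M_i/\varepsilon$ then has a direct summand $M_i'$ of the form (14), built from the $S_\alpha'$ and new generic sequences. By (7), condition (a) holds for the $M_i'$. The induction hypothesis and (7) now give

$$\rho\in R'\,\mathcal E(\Lambda(M^{(k)}))\tag{15}$$

for some $k$ and some $\Lambda\in\mathcal F$.

After denominators are cleared, (15) is an ideal membership. By faithful flatness it holds in the uncompleted local ring, and hence on a Zariski neighborhood of the point. Finitely many such neighborhoods cover the blow-up. By Lemma 7 and the use of direct sums, one choice of $k$ and $\Lambda$ works for all of them. We may include the identity map as a summand of $\Lambda$. Then the entries of $Y:=\Lambda(M^{(k)})$ generate exactly $\mathfrak a$, and $Y$ has size $N\ge2$.

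*Returning to $R$.* Choose a nonzerodivisor $\delta$ with $\delta\rho\in R$ and $\mathfrak b:=\delta\mathcal E(Y)\subset R$. We have shown that $\delta\rho\in\mathfrak bR[\mathfrak a/a]$ for each $a$ in a finite generating set of $\mathfrak a$. Hence $a^j\delta\rho\in\mathfrak a^j\mathfrak b$ for large $j$. Every sufficiently long monomial in the generators contains a high power of one of them. Therefore

$$\mathfrak a^j\rho\subset\mathfrak a^j\mathcal E(Y)\qquad\text{for all large }j.$$

Take such a $j$ even, and let $q$ and $\Lambda_{N,j}$ be given by Lemma 8. The ideal $\mathfrak a^j$ is generated by the elements $f(Y)$, where $f$ runs over the forms of degree $j$. In particular it contains $q(Y)$. By (a), we may substitute $Y$ into the identities of Lemma 8. This yields

$$q(Y)\rho\in\mathfrak a^j\mathcal E(Y)\subset q(Y)\,\mathcal E(\Lambda_{N,j}(Y)).$$

The element $q(Y)$ divides the nonzerodivisor $\det\Lambda_{N,j}(Y)$, so it can be cancelled. Since $\Lambda_{N,j}\circ\Lambda\in\mathcal F$, the proof is complete. $\square$

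### 3.4 Proof of Theorem 2

"(ii) $\Rightarrow$ (i)" The polynomial $h$ divides $\det L$, so it is hyperbolic. Also $\|(L(x)+\mathrm iI)^{-1}\|\le1$.

"(i) $\Rightarrow$ (ii)" Take $T$ and the $\Gamma_\alpha$ from Proposition 11. Put $R:=\mathbb C[[z]]$, $S_0:=T(z)$ and $S_\alpha:=\Gamma_\alpha(z)$. Conditions (b) and (c) of Proposition 12 hold.

Let $\mathbb F\subset\mathbb C$ be a countable field containing the coefficients of $g$, $h$, $T$, the $\Gamma_\alpha$ and all members of $\mathcal F$. Choose constant matrices $A_i,B_i$, $i\ge1$, whose entries are jointly algebraically independent over $\mathbb F$. Both sequences are generic. Indeed, by counting transcendence degrees, a nonzero polynomial with $l$ coefficients vanishes at no more than $l$ terms of either sequence.

For $\Lambda\in\mathcal F$, the number $\det\Lambda(M^{(k)}(e))$ is the value of a polynomial over $\mathbb F$ in the entries of the $A_i$ and $B_i$. That polynomial equals $1$ at $A_i=I$, $B_i=0$. The number is therefore nonzero, which gives (a).

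By Proposition 12, there are $k$ and $\Lambda\in\mathcal F$ such that

$$\rho(z)=\sum_{a,b}c_{ab}\,\big[\Lambda(M^{(k)}(z))^{-1}\big]_{ab},\tag{16}$$

with $c_{ab}\in\mathbb C[[z]]$. Both $\rho$ and the entries of the inverse are homogeneous of degree $-1$. Clearing denominators and comparing terms of lowest degree, we may replace each $c_{ab}$ by its constant term.

Now (16) is a solvable linear system in the constants $c_{ab}$ over the field $\mathbb F(A,B)$. It has a solution in that field. By algebraic independence, an identity of the form (16) holds for all tuples $(A_i,B_i)_{i\le k}$ in a nonempty Zariski open set, *with the same $k$ and $\Lambda$*.

Nonempty Euclidean open sets of Hermitian tuples are Zariski dense. We may therefore choose $A_i\succ0$ arbitrarily close to $I$ and $B_i\succ0$ arbitrarily close to $0$. A constant similarity replaces $A_iT$ and $B_i\Gamma$ in (14) by $A_i^{1/2}TA_i^{1/2}$ and $B_i^{1/2}\Gamma B_i^{1/2}$. It turns $M^{(k)}$ into a Hermitian pencil $\tilde M$ with $\tilde M(e)$ as close to $I$ as we wish.

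Thus $L_1:=\Lambda(\tilde M)$ is Hermitian and $L_1(e)\succ0$. By (5) and (16), $\rho$ is a linear combination of the entries of $L_1^{-1}$. A congruence makes $L_1(e)=I$. Then

$$L_2:=\begin{bmatrix}\operatorname{Re}L_1&-\operatorname{Im}L_1\\ \operatorname{Im}L_1&\operatorname{Re}L_1\end{bmatrix}$$

is real symmetric, and $\rho$ is a real linear combination of the entries of $L_2^{-1}$. Any such combination has the form $u^T(I\otimes L_2)^{-1}w$. $\square$

## 4 Löwner's Operator and Its Differential Properties

**Proof of Theorem 1.** By Lemma 3, each nonzero coordinate of $\nabla p/p$ satisfies condition (i) of Theorem 2. Taking the direct sum of the resulting pencils, we obtain $L$, $U$ and $w$ with

$$\frac{\nabla p(x)}{p(x)}=U\,L(x)^{-1}w.$$

Let $\Pi_\xi(x)$ be the orthogonal projection onto the eigenspace of $L(x)$ for the eigenvalue $\xi$. Replace $x$ by $x-te$ and use (4):

$$\sum_i\frac{b_i(x)}{\mu_i-t}=\sum_\xi\frac{U\Pi_\xi(x)w}{\xi-t}.$$

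Since $\langle e,b_i(x)\rangle=|J_i(x)|>0$, each $\mu_i$ is an eigenvalue of $L(x)$. Uniqueness of partial fractions gives $U\Pi_{\mu_i}(x)w=b_i(x)$, and $U\Pi_\xi(x)w=0$ for all other $\xi$. Multiplying by $\phi(\xi)$ and summing proves (3). $\square$

The arguments that [25] bases on (2) now apply to every hyperbolic polynomial.

**Corollary 13** *Let $p$ be hyperbolic and let $\gamma\in(0,1]$.*

(i) *Each of the following properties holds for $\phi_{\mathbb V}$ on $\mathbb V$ if and only if it holds for $\phi$ on $\mathbb R$: continuity, local Lipschitz continuity, differentiability, continuous differentiability, semismoothness, and $\gamma$-order semismoothness.*

(ii) *If $\phi$ is $k$ times continuously differentiable, then for all $x,a\in\mathbb V$,*

$$\frac1{k!}\frac{d^k}{ds^k}\phi_{\mathbb V}(x+sa)\Big|_{s=0}=\sum_{\xi_0,\dots,\xi_k}\phi^{[k]}(\xi_0,\dots,\xi_k)\;U\,\Pi_{\xi_0}L(a)\Pi_{\xi_1}\cdots L(a)\Pi_{\xi_k}\,w.$$

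*Here the $\xi_j$ run over the distinct eigenvalues of $L(x)$, and $\phi^{[k]}$ is the $k$th divided difference.*

**Proof.** The properties in (i) pass from $\phi$ to the matrix function [6], and then to $\phi_{\mathbb V}$ by (3). For the converse, use $\langle e,\phi_{\mathbb V}(te)\rangle=d\,\phi(t)$. Part (ii) is the Daleckiĭ–Kreĭn formula [7] inserted into (3). $\square$

**Remark 14** *Two natural strengthenings of Theorem 1 are false. First, the cone $\{x:L(x)\succeq0\}$ lies in $\mathcal K$, but by [20] it cannot always equal $\mathcal K$. Second, for $a\in\mathcal K$ one cannot always write $\langle a,\phi_{\mathbb V}(x)\rangle=w^T\phi(L(x))w$ with the same vector on both sides. That would make the parametrized Hermite matrix $(w^TL(x)^{i+j}w)_{i,j}$ a sum of squares, contrary to the examples in [23].*

**Remark 15** *For a general hyperbolic polynomial, the metric projection onto $\mathcal K$ is not given by (1). Corollary 13 says nothing about that projection, which can fail to be strongly semismooth [5].*

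Theorem 2 also applies to the setting in which hyperbolic polynomials first arose. Let $A(\xi)=\sum_j\xi_jA_j$ be a real pencil. The system $\partial_tu=\sum_jA_j\partial_ju$ is *strongly hyperbolic* if $\sup_{\xi\in\mathbb R^n}\|\exp(\mathrm iA(\xi))\|<\infty$. Equivalently, its Cauchy problem is well posed in $L^2$ [24]. Such a system need not become symmetric under a constant change of unknowns [18]. It is, however, always a compression of a larger symmetric system.

**Theorem 16** *A real pencil $A$ defines a strongly hyperbolic system if and only if there are a real symmetric pencil $S$ and constant real matrices $U,W$ such that*

$$\exp(\mathrm iA(\xi))=U\exp(\mathrm iS(\xi))\,W\qquad\text{for all }\xi\in\mathbb R^n.$$

**Proof.** "$\Leftarrow$" The matrix $\exp(\mathrm iS(\xi))$ is unitary.

"$\Rightarrow$" The eigenvalues of $A(\xi)$ are real. For $\operatorname{Im}t=1$, the resolvent

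$$(tI-A(\xi))^{-1}=-\mathrm i\int_0^\infty \exp(\mathrm ist)\exp(-\mathrm isA(\xi))\,ds$$

is bounded uniformly in $t$ and $\xi$. Thus each nonzero entry satisfies condition (i) of Theorem 2 in the variables $(t,\xi)$, with $e=(1,0)$. Taking direct sums gives $(tI-A(\xi))^{-1}=U(tI-S(\xi))^{-1}W$. Expansion in $1/t$ yields $A(\xi)^k=US(\xi)^kW$ for all $k\ge0$, and the claim follows. $\square$

## 5 Conclusions

The reduction of Löwner's operator to symmetric matrices, known for Euclidean Jordan algebras, needs only hyperbolicity. The resolvent bound is the only further condition that a rational function of degree $-1$ must meet to admit such a reduction. Our proof is an existence proof, and it leaves several questions open.

Question 1. How does the least possible size of $L$ in Theorem 1 grow with the degree and the dimension?

Question 2. Can $L$ in (3) be chosen positive definite on any prescribed compact subset of the interior of $\mathcal K$?

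Question 3. Is some positive power of every hyperbolic polynomial a quotient of two definite determinants? This would give (3) by means of a difference of traces.

Question 4. Can Theorem 2 be proved without resolution of singularities?
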